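# WHEN SAMPLES ARE CERTIFICATES: A SQUARE-ROOT LAW FOR VERIFYING IMPLICIT NEURAL FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed implicit neural representations are usually checked at sampled coordinates. Verifiers that cover the whole domain have cost guarantees governed by the product $K$ of the layer norms, which grows exponentially with the depth $L$. We prove that samples are themselves a certificate, provided the hidden layers are sampled too. Suppose that, between neighboring points of a Chebyshev grid, no hidden preactivation changes by more than $2^{-\sqrt{2\log_2K}}/\mathrm{poly}(L,\log K)$. Then the largest sampled difference between two networks approximates their largest difference anywhere. This gives a verifier that is sound on every input. In fixed dimension $d$ and at fixed accuracy, it runs in time $\Lambda^d\,2^{d\sqrt{2\log_2K}}$ up to polynomial factors. Here $\Lambda$ is the true Lipschitz constant of the preactivations, which the verifier is not given. Both the square root and its constant are optimal. This holds unconditionally for the sampling threshold, and for all sound verifiers under the Strong Exponential Time Hypothesis. With $s$ controlled derivatives, the optimal exponent is $d\sqrt{2\log_2K/s}$, and $s\approx\log K$ leaves only polynomial overhead. The upper bounds cover vector outputs and sine, tanh, Gaussian and other analytic activations.

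## 1 INTRODUCTION

An implicit neural representation stores an image, a volume or a shape as a network with a few coordinate inputs, often with sine activations (Sitzmann et al., 2020). Compressing the weights changes the field, and a small change at the tested coordinates does not exclude a large change between them. CertINR (Anonymous, 2027) therefore accepts a compressed network only when a verifier bounds its error over the continuous domain.

The obstacle is amplification through the layers. CertINR's bounds multiply by a weight matrix or its norm at every layer, whether or not the network actually amplifies anything. On its pretrained models, the Taylor bound loses to simpler bounds, and the two largest models need 24-bit weights to be certified. This raises a basic question. Must a proof pay for the variation that the weights permit, or only for the variation that the network exhibits?

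We show that a proof must pay for the exhibited variation and for one further factor, $2^{\sqrt{2\log_2K}}$ per coordinate. If every layer has norm at most $M$, this replaces a cost of $M^{\Theta(dL)}$ by $2^{d\sqrt{2L\log_2M}}$.

A heuristic explains the exponent. An oscillation of frequency $2^j$ in a 1-Lipschitz layer has amplitude at most about $2^{-j}$. A smooth activation can double its frequency only by squaring its amplitude, and restoring the amplitude takes a gain of about $2^j$. Reaching frequency $2^J$ therefore takes a total gain of $2^{1+2+\dots+J}\approx2^{J^2/2}$, which cannot exceed $K$. Our contributions make this rigorous in both directions.

**A sampling theorem for deep networks.** We prove that control of low-order derivatives prevents $K$ from being raised to the $k$-th power in the $k$-th derivative. A finite-difference test on the hidden layers then certifies the sampled error (Section 4).

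**Verification subexponential in depth.** Refining the grid until the test passes gives a sound verifier whose running time adapts to the true regularity of the networks. Its certificates are nearly exact, and they also control gradients (Sections 4.3 and 5).

**Matching lower bounds.** We construct sine networks that attain the exponent, including its leading constant, for every fixed dimension and order of regularity (Section 6).

## 2 RELATED WORK

Continuous-domain bounds come from range analysis (Sharp & Jacobson, 2022), differential propagation (Paulsen et al., 2020), branch-and-bound (Shi et al., 2025) and Taylor models (Makino & Berz, 2003; Entesari & Fazlyab, 2026). The closest guarantee is Corollary 6 of CertINR: $O(1+(C\rho/\text{slack})^{d/2})$ cells suffice for a parameter change of size $\rho$. The constant $C$ comes from products of absolute weight matrices. It can be exponential in depth even when all hidden layers vary slowly (Section 4.3). We know of no earlier guarantee that is subexponential in depth in this regime.

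Sampling determines the maximum of a polynomial up to a small factor (Ehlich & Zeller, 1964). For networks, uniform recovery from output samples is intractable in general (Berner et al., 2023; Grohs & Trödler, 2026a). It is stable on fixed compact sets of regular tanh parameters (Grohs & Trödler, 2026b). In learning theory, Nagarajan & Kolter (2019) and Wei & Ma (2019) avoid norm products by extending observed properties one layer at a time. We borrow this inductive scheme. Their results hold for most inputs and use the Jacobians between all pairs of layers. Ours hold for every input and allow those Jacobians to be as large as $K$.

Our derivative estimate follows the interpolation method of Moser (1966) and uses the inequality of Kolmogorov (1939). Taking high derivatives to reduce a growth factor to its $k$-th root is also central to Yomdin (1987). The usual composition estimate loses a factor at least exponential in $k$ at each layer, which cancels this gain. The new step is an estimate that loses only $1+1/L$ per layer, for all $k$ at once.

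Network verification is NP-hard (Katz et al., 2017). Encoding many Boolean variables in one coordinate goes back to Plaisted (1984). It has been done with Chebyshev polynomials (Perrucci & Sabia, 2007) and with narrow ReLU networks (Bournez et al., 2026). We use the same idea, together with a standard multiplication gadget for smooth activations (see Yarotsky, 2021). Our construction must also keep every hidden layer regular and use the least possible total gain.

## 3 PROBLEM SETUP

The domain is $\Omega=[-1,1]^d$. A network with $L\ge1$ hidden layers computes

$$h_0=x,\qquad z_\ell=A_\ell h_{\ell-1}+a_\ell,\qquad h_\ell=\phi(z_\ell),\qquad f=z_{L+1}.$$

The output may be a vector. The activation acts componentwise and satisfies

$$\sup_{\mathbb R}|\phi^{(m)}|\le m!\qquad(m\ge1).\tag{1}$$

Sine satisfies (1). More generally, suppose $\phi'$ is bounded and holomorphic on a strip around $\mathbb R$. By Cauchy's estimate, $y\mapsto R\,\phi(y/R)/\sup_{\mathbb R}|\phi'|$ satisfies (1) for large $R$. This rescaling covers tanh, softplus, GELU and the Gaussian.

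We compare a reference $f$ with a decoded network $\widehat f$ of the same architecture. Fix $\|\cdot\|$ to be either the Euclidean norm or the maximum norm, with the induced norm on matrices. Define

$$g=\widehat f-f,\qquad\delta=\max_\Omega\|g\|,\qquad K=\prod_{\ell=1}^{L+1}M_\ell,\qquad M_\ell=\max\{1,\|A_\ell\|,\|\widehat A_\ell\|\}.$$

A *certificate* is a number $U\ge\delta$. A verifier is *sound* if every bound it returns is a certificate.

We substitute $x_j=\cos t_j$, which makes all fields periodic functions of $t\in\mathbb R^d$. For such a function $u$, write

$$|u|_k=\max_{1\le j\le d}\ \sup_t\ \|\partial_{t_j}^ku(t)\|.$$

For an integer $s\ge1$, the *hidden frequency of order $s$* is

$$\Lambda_s=\max\big\{1,\ |z_\ell|_i^{1/i},\ |\widehat z_\ell|_i^{1/i}\ :\ 1\le\ell\le L,\ 1\le i\le s\big\}.$$

Suppose $\Lambda\ge1$ and all hidden preactivations satisfy $\|\partial_{x_j}^iz\|\le\Lambda^i$ on $\Omega$ for $1\le i\le s$. Then $\Lambda_s\le s\Lambda$, because the chain rule of order $i$ has at most $i^i$ terms. In particular, $\Lambda$-Lipschitz preactivations have $\Lambda_1\le\Lambda$. The verifier receives the weights but no bound on $\Lambda_s$.

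## 4 ERROR BOUNDS

We first show that regularity of the earlier layers limits the high derivatives of the next one. We then use this limit to establish the regularity of that layer from its samples.

### 4.1 DERIVATIVE GROWTH

In general, the $k$-th derivative of a network can be of order $K^k$. Theorem 1 leaves a single factor of $K$. Put

$$w_k=(k!)^2\,2^{k(k+1)/(2s)}.$$

**Theorem 1 (Derivative growth).** *Let $\Lambda\ge1$ and $1\le\ell\le L+1$. Suppose $|z_m|_i\le\Lambda^i$ for all $m<\ell$ and $1\le i\le s$. Then, for every $k\ge1$,*

$$|z_\ell|_k\le\tfrac12K\,(16L\Lambda)^k\,w_k.$$

*Proof.* See Appendix A. □

After taking $k$-th roots, the factor that is not polynomial is $K^{1/k}2^{k/(2s)}$. Its minimum over $k$ is about $2^{\sqrt{2\log_2K/s}}$. Theorem 1 assumes nothing about layer $\ell$ itself, so it can be used inductively.

### 4.2 SAMPLED CERTIFICATES

For a positive integer $N$, let $r=\pi/N$ and $\mathcal G=r\mathbb Z^d$. The image of $\mathcal G$ in $\Omega$ is the Chebyshev grid with $(N+1)^d$ points. Write $\|u\|_{\mathcal G}=\max_{\mathcal G}\|u\|$ and $\Delta_ju(t)=u(t+re_j)-u(t)$. Forward passes on the grid determine the *observed increment*

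$$\kappa=\max\big\{r,\ \|\Delta_j^iz_\ell\|_{\mathcal G}^{1/i},\ \|\Delta_j^i\widehat z_\ell\|_{\mathcal G}^{1/i}\ :\ \ell\le L,\ j\le d,\ 1\le i\le s\big\}.$$

For $s=1$, this only compares preactivations at neighboring points. Choose a relative slack $\eta\in(0,1]$ and an absolute slack $\sigma\in(0,1]$, and set

$$H=\log_2\frac K\sigma,\qquad k=2s+\lfloor\sqrt{2sH}\rfloor,\qquad\Xi=2^{16}\,d\,s^2L^2k^4\cdot2^{\sqrt{2H/s}}.\tag{2}$$

**Theorem 2 (Sampling theorem).** *If $\kappa\le\sqrt\eta/\Xi$, then $\Lambda_s\le4\kappa/r$ and*

$$\|g\|_{\mathcal G}\le\delta\le\max\{(1+\eta)\|g\|_{\mathcal G},\ \sigma\}.\tag{3}$$

*The residual derivatives satisfy*

$$|g|_1\le V:=\frac4r\max\Big\{\max_j\|\Delta_jg\|_{\mathcal G},\ 2\sigma\kappa\Big\}.\tag{4}$$

*The same conclusions hold if an upper bound for $K$ is used in (2).*

*Proof.* See Appendix B.2. □

The hypothesis is a finite computation. It assumes nothing between grid points, and it does not require the two parameter vectors to be close.

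### 4.3 DOMAIN CERTIFICATION

Our verifier doubles $N$ until the test of Theorem 2 passes, and then returns the right side of (3).

**Theorem 3 (Verification cost).** *For every pair of networks, the verifier stops with*

$$\delta\le U\le(1+\eta)\delta+\sigma$$

*after $O((N+1)^d)$ forward passes, where*

$$N\le\Lambda_s\,\eta^{-1/2}\,\mathrm{poly}(d,s,L,H)\cdot2^{\sqrt{2H/s}}.$$

*For sine networks with rational parameters, the same holds in finite precision. Each pass then takes time polynomial in the input length, $s$ and $\log(N/\sigma)$.*

*Proof.* See Appendix B.3. □

For an example, take $d=1$, $z_1=(x,x)$ and zero biases. Let each later hidden matrix have both rows equal to $(2,-1)$, and let the decoded network differ by $1$ in one output weight. Every neuron computes an iterate of sine, so $\Lambda_1\le\sqrt2$, and $2^{O(\sqrt L)}$ samples suffice at fixed accuracy. CertINR's Taylor remainder grows by a factor of at least $3\cos1>1.6$ per layer until it saturates. That bound therefore needs $2^{\Omega(L)}$ cells.

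Higher-order differences remove the superpolynomial factor when the hidden layers are effectively bandlimited.

**Corollary 4 (Polynomial cost).** *Let $W\ge1$. Suppose that, in both networks, each $\partial_{t_j}z_\ell$ with $\ell\le L$ extends holomorphically in $t_j$ to $|\operatorname{Im}t_j|<1/W$, with norm at most $W$. With $s=\lceil H\rceil+1$, the verifier stops at $N\le W\eta^{-1/2}\,\mathrm{poly}(d,L,H)$.*

*Proof.* Cauchy's estimate gives $|z_\ell|_i\le(i-1)!\,W^i$, so $\Lambda_s\le sW$. Also $2^{\sqrt{2H/s}}<3$. □

## 5 COMPRESSION AND GEOMETRIC GUARANTEES

**Candidate selection.** Fix a family of compressed candidates and a tolerance $0<\varepsilon\le1$. Let $R_{\rm true}(\varepsilon)$ be the least storage among candidates with $\delta\le\varepsilon$. Let $R_{\rm cert}(\varepsilon)$ be the least storage among those with $U\le\varepsilon$, which is CertINR's objective. Theorem 3 with $\eta<1/2$ and $\sigma=\eta\varepsilon$ gives

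$$R_{\rm true}(\varepsilon)\le R_{\rm cert}(\varepsilon)\le R_{\rm true}((1-2\eta)\varepsilon),$$

since $(1+\eta)(1-2\eta)+\eta\le1$. Within the budget of Theorem 3, requiring a certificate therefore costs no more storage than a slight tightening of the tolerance.

**Signed distance fields.** For scalar fields, Theorem 8 of CertINR states the following. Suppose $f$ has a zero, the band $\{|f|\le a\}$ lies in the interior of $\Omega$, and $\delta\le U<a$. Suppose also that $\|\nabla f\|_2\ge m$ and $\|\nabla g\|_2\le m'<m$ on the band. Then the two zero sets are ambient isotopic, at Hausdorff distance at most $U/(m-m')$.

If the band lies in $[-\cos\vartheta,\cos\vartheta]^d$ with $0<\vartheta<\pi/2$, then (4) allows $m'=\sqrt d\,V/\sin\vartheta$. One grid thus supplies both residual bounds. The remaining conditions concern only the reference.

## 6 LOWER BOUNDS

Throughout this section, $d$, $s$ and the norm are fixed, and the activation is sine. We first show that the sampling threshold is sharp.

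**Theorem 5 (Sharpness of the threshold).** *There is a sequence of network pairs and grids with $K\to\infty$ such that*

$$\kappa\le2^{-(1-o(1))\sqrt{2\log_2K/s}},\qquad\|g\|_{\mathcal G}\to0,\qquad\delta\ge\tfrac16.$$

*The networks in each pair differ in one weight, and all weight matrices have absolute row sums at most $2$.*

*Proof.* See Appendix C.4. □

A verifier could also reason about the weights symbolically. The next theorem shows that this cannot improve the exponent. The Strong Exponential Time Hypothesis (SETH) states that no $\gamma>0$ allows $\nu$-SAT on $n$ variables to be decided in time $O(2^{(1-\gamma)n})$ for every $\nu$ (Impagliazzo & Paturi, 2001). Its nondeterministic version, NSETH, makes the same claim about nondeterministic algorithms for unsatisfiability (Carmosino et al., 2016).

**Theorem 6 (Optimality among all verifiers).** *Let $0<\gamma<1$. Consider an algorithm that receives a pair of networks with rational parameters and never accepts when $\delta>1/8$. Suppose it accepts every pair with $\Lambda_s\le s$ and $\delta\le1/16$ within time*

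$$\mathrm{poly}(\text{input length})\cdot2^{(1-\gamma)\,d\sqrt{2\log_2K/s}}.$$

*Then SETH is false. If a nondeterministic algorithm has these properties, then NSETH is false.*

*Proof.* See Appendix C.4. □

Theorem 3, with $\eta=1/4$ and $\sigma=1/32$, provides such an algorithm for $\gamma=0$. Under NSETH, even a proof supplied by an arbitrarily powerful compressor cannot be checked with a smaller exponent.

**Why smoothness matters.** With ReLU, we can use the folding maps $y_0=x$ and $y_{j+1}=|y_j|-2^{-j-1}$ (cf. Telgarsky, 2016). They are 1-Lipschitz. Solving backward from $y_n=0$ realizes every sign pattern of $y_0,\dots,y_{n-1}$ with all $|y_j|\ge2^{-n}$.

Given a 3-CNF formula, represent its literals by $\pm y_j$. Take the maximum within each clause, the minimum over clauses, and the positive part, then double $n$ times. This network has depth $O(n)$ and bounded row sums. If the formula is satisfiable, the output reaches $1$. Otherwise it vanishes, and all preactivations are $O(1)$-Lipschitz. Under the Exponential Time Hypothesis, the ReLU problem therefore has no $2^{o(L)}$ algorithm, even for $d=1$.

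## 7 DISCUSSION AND CONCLUSION

For smooth networks on low-dimensional domains, the price of a proof is an oversampling factor of $2^{(1+o(1))\sqrt{2\log_2K/s}}$ beyond the hidden frequency, up to polynomial factors in the depth. Sampling every layer attains this factor, and under SETH no sound method improves its exponent.

These results concern growth rates. The prefactor in (2) is large and unoptimized, and we make no claim of a practical speedup on shallow networks. The cost remains exponential in $d$. It is also large when either network has rapidly varying hidden layers, although the certificate stays valid. The bounds apply to the real-valued fields, so floating-point inference needs its own error budget. A natural next step is a spatially adaptive test that pays for high frequencies only where they occur.

## APPENDIX OVERVIEW

Auxiliary symbols are local to the appendix that introduces them.

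| Appendix | Contents |
|---|---|
| A | Interpolation, the one-layer estimate, and the proof of Theorem 1 |
| B | Grid lemmas and the proofs of Theorems 2 and 3 |
| C | The extremal networks and the proofs of Theorems 5 and 6 |

## A DERIVATIVE GROWTH

### A.1 Interpolation

Kolmogorov (1939) proved that a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi$ and $\psi^{(k)}$ bounded satisfies

$$\|\psi^{(i)}\|_\infty\le\tfrac\pi2\,\|\psi\|_\infty^{1-i/k}\,\|\psi^{(k)}\|_\infty^{i/k}\qquad(0<i<k).$$

Apply this on each coordinate line to each linear functional of norm one composed with $\partial_{t_j}^au$. For smooth periodic $u$ and $0\le a\le i\le k$, we obtain

$$|u|_a\le\tau\quad\text{and}\quad|u|_k\le\tau B^{k-a}\quad\Longrightarrow\quad|u|_i\le2\tau B^{i-a}.\tag{5}$$

### A.2 One activation layer

**Lemma 7.** *Let $0<\mu\le1/8$, $\lambda>0$ and $Q\ge1$. Suppose*

$$|z|_i\le\mu\lambda^iw_i\quad(1\le i\le s),\qquad|z|_i\le Q\mu\lambda^iw_i\quad(i\ge1).$$

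*Then $|\phi(z)|_k\le(1+16\mu)\,Q\mu\lambda^kw_k$ for every $k\ge1$.*

*Proof.* **An envelope for the derivatives.** Put $\beta_i=i^22^{i/s}$, so that $w_k=\beta_1\cdots\beta_k$. The function $B\mapsto\prod_{i>s}\max\{1,B/\beta_i\}$ is continuous and unbounded, and it equals $1$ at $\beta_{s+1}$. Choose $B\ge\beta_{s+1}$ at which it equals $Q$. Let $k_0>s$ be the last index with $\beta_{k_0}\le B$, and define

$$\gamma_i=\begin{cases}B,&s<i\le k_0,\\ \beta_i,&\text{otherwise},\end{cases}\qquad v_k=\gamma_1\cdots\gamma_k.$$

The sequence $\gamma_i$ is nondecreasing, and $\gamma_i\ge\beta_i$. We have $v_k\le Qw_k$ for all $k$, with equality for $k\ge k_0$. We also have $v_k=w_k$ for $k\le s$.

The hypotheses therefore give $|z|_i\le\mu\lambda^iv_i$ for $1\le i\le s$ and for $i\ge k_0$. Between $s$ and $k_0$, the sequence $v_i$ is geometric, so (5) yields

$$|z|_i\le2\mu\lambda^iv_i\qquad(i\ge1).\tag{6}$$

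**A convolution inequality.** We claim that

$$\sum_{i=1}^{k-1}\binom kiv_iv_{k-i}\le2v_k.\tag{7}$$

Let $1\le i\le k/2$ and $p=\min\{i,s\}$. For $j\le i$, monotonicity gives $\gamma_j\le\gamma_{k+1-j}$. For $j\le s$, we have $\gamma_j=\beta_j$. Hence

$$\frac{v_iv_{k-i}}{v_k}=\prod_{j=1}^i\frac{\gamma_j}{\gamma_{k+1-j}}\le\prod_{j=1}^p\frac{\beta_j}{\beta_{k+1-j}}=\binom kp^{-2}2^{-p(k-p)/s}.$$

Each term of (7) with $\min\{i,k-i\}\le s$ is therefore at most $v_k/\binom ki\le v_k/k$. These terms total at most $v_k$.

Other terms exist only if $k>2s$, in which case $\binom ks\ge2^s$. Their binomial coefficients sum to at most $2^k$, so they total at most

$$2^k\binom ks^{-2}2^{-(k-s)}v_k\le v_k.$$

This proves (7). Induction on $m$, with sums over positive integers, then gives

$$\sum_{i_1+\dots+i_m=k}\binom k{i_1,\dots,i_m}v_{i_1}\cdots v_{i_m}\le2^{m-1}v_k.\tag{8}$$

**The chain rule.** Let $\partial$ be a coordinate derivative and $\odot$ the componentwise product. Faà di Bruno's formula reads

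$$\partial^k\phi(z)=\sum_{m=1}^k\frac{\phi^{(m)}(z)}{m!}\odot\sum_{i_1+\dots+i_m=k}\binom k{i_1,\dots,i_m}\,\partial^{i_1}z\odot\dots\odot\partial^{i_m}z.$$

Both of our norms satisfy $\|u\odot v\|\le\|u\|_\infty\|v\|\le\|u\|\|v\|$. By (1) and the second hypothesis, the term $m=1$ has norm at most $Q\mu\lambda^kw_k$. By (1), (6) and (8), the other terms have total norm at most

$$\sum_{m\ge2}(2\mu)^m2^{m-1}\lambda^kv_k=\frac{8\mu^2}{1-4\mu}\lambda^kv_k\le16\mu^2Q\lambda^kw_k.$$

Adding the two bounds proves the lemma. □

### A.3 Proof of Theorem 1

Set $\mu=1/(16L)$, $\lambda=\Lambda/\mu$ and $Q_m=(1+1/L)^{m-1}M_1\cdots M_m$. We show by induction on $m\le\ell$ that $|z_m|_k\le Q_m\mu\lambda^kw_k$ for all $k\ge1$.

Since $z_1=A_1\cos t+a_1$, we have $|z_1|_k\le M_1$. Together with $\mu\lambda^k\ge1$, this gives the case $m=1$.

For $m<\ell$ and $1\le i\le s$, the hypothesis gives $|z_m|_i\le\mu^i\lambda^i\le\mu\lambda^iw_i$. Lemma 7 thus applies with $Q=Q_m$. The inequality $|z_{m+1}|_k\le M_{m+1}|\phi(z_m)|_k$ completes the step. Finally, $Q_\ell\mu\le eK/16\le K/2$. □

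## B SAMPLED CERTIFICATES

### B.1 Grid lemmas

In both lemmas, $u$ is smooth and periodic, and $\tau>0$.

**Lemma 8 (Values).** *Let $k\ge2$ and $|u|_k\le\tau B^k$. If $\theta=dB^2r^2/4<1$, then $|u|_0\le\max\{\tau,\|u\|_{\mathcal G}/(1-\theta)\}$.*

*Proof.* On a coordinate segment of length $r$, linear interpolation has error at most $r^2|u|_2/8$. Moving the coordinates to the grid one at a time gives

$$|u|_0\le\|u\|_{\mathcal G}+dr^2|u|_2/8.$$

If $|u|_0>\tau$, then (5) gives $|u|_2\le2B^2|u|_0$. Hence $|u|_0\le\|u\|_{\mathcal G}+\theta|u|_0$. □

We also use the identity

$$r^{-i}\Delta_j^iu(t)=\int_{[0,1]^i}\partial_{t_j}^iu\big(t+r(y_1+\dots+y_i)e_j\big)\,dy.\tag{9}$$

**Lemma 9 (Derivatives).** *Let $1\le i\le s<k$, $c=1/(2s\sqrt d)$ and $B=c/r$. Suppose*

$$|u|_k\le\tfrac\tau2(r/2)^iB^k,\qquad\|\Delta_j^iu\|_{\mathcal G}\le\tfrac\tau4r^i\quad(1\le j\le d).$$

*Then $|u|_i\le\tau$.*

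*Proof.* The function $D_j=r^{-i}\Delta_j^iu$ satisfies $|D_j|_k\le(2/r)^i|u|_k\le\frac\tau2B^k$. Since $dB^2r^2/4\le1/2$, Lemma 8 gives $|D_j|_0\le\tau/2$. By (9), $\|D_j-\partial_{t_j}^iu\|\le(ir/2)|u|_{i+1}$ everywhere. Thus

$$|u|_i\le\tfrac\tau2+\tfrac{ir}2|u|_{i+1}.$$

Suppose $|u|_i>\tau$. Since $rB\le1$, we have $|u|_k\le|u|_iB^{k-i}$, so (5) gives $|u|_{i+1}\le2B|u|_i$. Then $|u|_i\le\tau/2+ic|u|_i\le\tau/2+|u|_i/2$, a contradiction. □

### B.2 Proof of Theorem 2

Put

$$\Lambda=4\kappa/r\ge4,\qquad q=k-s,\qquad b=2^{11}L^2k^4\,2^{\sqrt{2H/s}}.$$

Then $\Xi=32ds^2b$, and the hypothesis becomes

$$r\Lambda b\le\frac{\sqrt\eta}{8ds^2}.\tag{10}$$

**Two numerical bounds.** By (2), $\max\{s,\sqrt{2sH}\}\le q\le s+\sqrt{2sH}$. Therefore

$$\frac Hq+\frac{k(k+1)}{2sq}=\frac Hq+\frac q{2s}+\frac{2s+1}{2s}+\frac{s+1}{2q}\le\sqrt{\frac{2H}s}+3.$$

Since $k\le2q$, we also have $(16L)^{k/q}\le2^8L^2$ and $(k!)^{2/q}\le k^4$. Together, these estimates give

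$$K(16L)^kw_k\le\sigma b^q.\tag{11}$$

Take $c$ and $B$ from Lemma 9. Since $2/c^2=8ds^2$, (10) gives $B\ge(2/c)b\Lambda$. For $1\le i\le s$, we have $k\ge2i$ and $k-i\ge q$, so

$$(r/2)^iB^k=(c/2)^iB^{k-i}\ge b^q\Lambda^{k-i}.\tag{12}$$

**Hidden layers.** We prove by induction on $\ell\le L$ that $|z_\ell|_i\le\Lambda^i$ for $1\le i\le s$. Assume this for all earlier layers. Theorem 1 and (11) give

$$|z_\ell|_k\le\tfrac\sigma2b^q\Lambda^k.\tag{13}$$

By (12), this is at most $\frac12\Lambda^i(r/2)^iB^k$. The definition of $\kappa$ gives $\|\Delta_j^iz_\ell\|_{\mathcal G}\le\kappa^i\le\frac14\Lambda^ir^i$. Lemma 9 with $\tau=\Lambda^i$ completes the step. The same argument applies to the decoded network, so $\Lambda_s\le\Lambda$.

**The residual.** Now (13) holds for $\ell=L+1$ in both networks, and hence

$$|g|_k\le\sigma b^q\Lambda^k\le\sigma(b\Lambda)^k.$$

By (10), $d(b\Lambda r)^2/4\le\eta/2$. Lemma 8 and $(1-\eta/2)^{-1}\le1+\eta$ give (3).

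Finally, $V\ge2\sigma\Lambda$, so (12) gives $|g|_k\le\frac V2(r/2)B^k$. Lemma 9 with $i=1$ and $\tau=V$ gives (4). The proof uses $K$ only through Theorem 1, so any upper bound can replace it. □

### B.3 Proof of Theorem 3

Identity (9) gives $\kappa\le r\Lambda_s$ on every grid. The test therefore passes once $N\ge\pi\Lambda_s\Xi/\sqrt\eta$. The grid sizes grow geometrically, so the last grid dominates the number of evaluations. Equation (3) gives the bounds on $U$.

In finite precision, start at $N=4$, so that $r<1$. Use an upper bound on $K$ and a lower bound on the test threshold, each within a factor of two. Both can be computed in polynomial time.

Evaluating the preactivations to accuracy $(r/2)^s/4$ gives each $i$-th difference to accuracy $r^s/4\le\kappa^i/4$. We can therefore compute $\bar\kappa\in[\kappa,2\kappa]$. We likewise compute an upper bound on $\|g\|_{\mathcal G}$ with excess at most $\sigma/2$. Using these upper bounds preserves soundness, gives $U\le(1+\eta)\delta+\sigma$, and changes the bound on $N$ by a constant factor.

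The activation is 1-Lipschitz, so later layers amplify each rounding error by at most $K$. Polynomially many bits therefore suffice, and sine can be evaluated to that precision in polynomial time. □

## C LOWER BOUNDS

Constants in this appendix depend only on $d$, $s$ and the clause width $\nu$. Both lower bounds follow from one construction.

**Proposition 10.** *For all large $n$, there are an integer $J\ge n/d$ with $J=(1+o(1))n/d$ and a map $\chi:\Omega\to\{\pm1\}^n$ with the following property. Every $\nu$-CNF formula $\Psi$ on $n$ variables can be converted in polynomial time into a scalar sine network $f$. The network has rational parameters and absolute row sums at most $2$, and both $L$ and $\log_2K$ equal $(1+o(1))sJ^2/2$. Its hidden layers form a body followed by a tail, such that:*

1. *Each body layer satisfies $\|\partial_{x_j}^iz_\ell\|\le1$ on $\Omega$ for all $j$ and $1\le i\le s$.*
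2. *If $\chi(x)$ falsifies $\Psi$, each tail layer satisfies the same bounds at $x$. Moreover, $f(x)$ and the tail preactivations at $x$ have modulus at most $2^{-s(J+1)}$.*
3. *If $\Psi$ is satisfiable, then $\max_\Omega f\ge1/6$.*

Sections C.1–C.3 prove the proposition.

### C.1 Arithmetic on small signals

Let $S(y)=\sin2y$, and let $S^j$ denote its $j$-th iterate. For complex $y$ with $Y=2^m|y|\le1/2$, we claim

$$|S^j(y)-2^jy|\le2Y^2\,2^j|y|\qquad(0\le j\le m).\tag{14}$$

For $|w|\le1$, we have $\sin w=w(1+\theta)$ with $|\theta|\le|w|^2/5$. Assume (14) for indices below $j$. For $i\le j$, the argument of the $i$-th sine then has modulus at most $\frac32\,2^{i-m}Y$. The corresponding values of $|\theta|$ sum to at most $\frac35Y^2$. Since $e^{3Y^2/5}-1\le2Y^2$, (14) follows for $j$.

A layer *carries* a list of signals at amplitude $\alpha$ if its activations are $\alpha$ times those signals. A *gate* is a map $G(u,v)=c_0+c_1u+c_2uv$ with rational $|c_i|\le2$. Its two arguments may be the same signal.

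**Lemma 11 (One stage).** *Let $\alpha,\alpha'$ be powers of two with $\alpha^2\le\alpha'\le\alpha$ and $\alpha$ sufficiently small. Any list of gates can be applied in parallel to signals at amplitude $\alpha$, using $3+\log_2(\alpha'/\alpha^2)$ layers with row sums at most $2$. All but the first two weight matrices equal twice the identity.*

*The last layer carries functions $\widetilde G(u,v)$ at amplitude $\alpha'$. These are entire, and real for real arguments. For complex $|u|,|v|\le3$, we have $|\widetilde G-G|\le C\alpha^2$, and every preactivation in the stage lies within $C\alpha$ of a constant.*

*Proof.* For each gate, the first layer computes $\cos\alpha(u\pm1)$ and $\cos\alpha(u\pm v)$ up to error $O(\alpha^4)$. It uses sine with a rational phase shift within $\alpha^4$ of $\pi/2$. From these four neurons, form the affine combination

$$y=\tfrac18\Big(2c_0\alpha^2+c_1\big[\cos\alpha(u-1)-\cos\alpha(u+1)\big]+c_2\big[\cos\alpha(u-v)-\cos\alpha(u+v)\big]\Big)+O(\alpha^4).$$

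Its weights have absolute sum at most $1$. Since $\cos(p-q)-\cos(p+q)=2\sin p\sin q$, we have $y=\frac{\alpha^2}4\big(G+O(\alpha^2)\big)$. Apply $S$ exactly $m=\log_2(4\alpha'/\alpha^2)$ times. Then $2^my=\alpha'(G+O(\alpha^2))$, and (14) gives the remaining claims. □

### C.2 Extracting Boolean variables

Set

$$b=\lceil\log_2J\rceil,\qquad\mu=8^{-b-1},\qquad T(u)=2u^2-1,\qquad\alpha_j=\alpha_02^{-sj},$$

where $J\ge2$ is the least integer with $d(J-\lceil J/b\rceil)\ge n$. The amplitude $\alpha_0\le2^{-s}$ is a power of two. We will require finitely many upper bounds on it, each an inverse polynomial in $J$ that does not depend on $\Psi$. We can therefore take $\log(1/\alpha_0)=O(\log J)$. The first requirement is $\sum_jC\alpha_j^2\le\mu^2$.

We process each input coordinate separately and call it $x$ in this subsection. Put $u_0=(1-\mu)x$. After scaling the first weights, we may regard the input as carrying $u_0$ at amplitude $\alpha_0$.

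For $0\le j<J$, stage $j$ passes from amplitude $\alpha_j$ to $\alpha_{j+1}$. It applies the gate $(1-\mu)T$ to $u_j$, producing $u_{j+1}=F_j(u_j)$. It also carries copies of $u_0,\dots,u_j$ through identity gates. Thus $|F_j-(1-\mu)T|\le\mu^2$ on $|u|\le3$. Each copy of a signal of modulus at most $1$ stays within $\mu^2$ of that signal.

For real $x\in[-1,1]$, all $|u_j|\le1-\mu+\mu^2$, so all copies lie in $[-1,1]$.

**Each stage only doubles the frequency.** Consider the ellipses

$$E(y)=\{\xi+\mathrm i\zeta:\ |\xi|\le1,\ |\zeta|\le y\sqrt{1-\xi^2}\}.$$

We claim that

$$F_j(E(y))\subseteq E\big(2(1+5\mu)y\big)\qquad(0\le y\le\mu).\tag{15}$$

Take $u=\xi+\mathrm i\zeta\in E(y)$, and put

$$\Phi=1-(1-\mu)^2T(\xi)^2\ge\max\{\mu,\ 1-T(\xi)^2\}.$$

We have $T(u)=T(\xi)-2\zeta^2+4\mathrm i\xi\zeta$. Hence $\operatorname{Re}F_j(u)$ lies within $3\mu^2$ of $(1-\mu)T(\xi)$, and

$$1-(\operatorname{Re}F_j(u))^2\ge\Phi-7\mu^2\ge(1-7\mu)\Phi.$$

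The error $F_j-(1-\mu)T$ is real on $\mathbb R$. By Cauchy's estimate, its derivative has modulus at most $\mu^2$ on the unit disc. Using $4|\xi|\sqrt{1-\xi^2}=2\sqrt{1-T(\xi)^2}$, we obtain

$$|\operatorname{Im}F_j(u)|\le4|\xi\zeta|+\mu^2|\zeta|\le(2+\mu)\,y\sqrt\Phi.$$

The last two displays prove (15) for large $J$.

Now let $j\le J$, and let $x\in\mathbb C$ lie within $\rho_j=\mu^22^{-j-1}$ of $[-1,1]$. Then $|\operatorname{Re}u_0|\le1-\mu/2$ and $|\operatorname{Im}u_0|\le\rho_j$, so $u_0\in E(\mu2^{-j-1})$. Since $(1+5\mu)^J\le2$, (15) puts $u_0,\dots,u_j$ in $E(\mu)$, which lies in the unit disc. Consequently,

$$\text{after $j$ stages, all signals have modulus at most $2$ whenever }\operatorname{dist}(x,[-1,1])\le\rho_j.\tag{16}$$

**Most signs can be chosen freely.** On $[-1,1]$, we have $|F_j-T|\le2\mu$. Let $v$ be real with $1-|v|\ge4\mu$. By the intermediate value theorem, $F_j(u)=v$ has a solution $u\in[-1,1]$ of either sign. Each solution satisfies $|2u^2-1-v|\le2\mu$, and hence

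$$u^2\ge\mu,\qquad1-|u|\ge\frac{1-v}4-\frac\mu2\ge\frac{1-v}8.\tag{17}$$

Solve backward from $u_J=0$. Choose $u_j<0$ when $b$ divides $j$, and prescribe the other signs arbitrarily. By (17), each step reduces $1-|u_j|$ by a factor of at most $8$. A step from a nonpositive value restores it to at least $1/8$. Thus $1-|u_j|\ge8^{-b}=8\mu$ throughout, so every step is possible, and $x=u_0/(1-\mu)$ lies in $[-1,1]$.

Over all $d$ coordinates, there are at least $n$ freely prescribed signs. Let $\widetilde u(x)\in[-1,1]^n$ list the final copies of $n$ such signals. Let $\chi(x)$ be their sign vector, counting zero as positive. We have shown that every assignment equals $\chi(x)$ at some $x\in\Omega$ with all $|\widetilde u_i(x)|\ge\sqrt\mu/2$.

### C.3 Evaluating the formula

**An exact circuit.** The map $P(u)=(3u-u^3)/2$ takes two stages of gates. It is odd and increasing on $[-1,1]$, and it preserves that interval. On $[0,1/2]$, we have $P(u)\ge11u/8$. On $[0,1]$, we have $1-P(u)\le\frac32(1-u)^2$. Thus $O(\log J)$ iterations preserve signs and bring any input of modulus at least $\sqrt\mu/2$ within $2^{-J}$ of its sign. Apply these iterations to each variable.

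Next compute the falsity $(1\mp u)/2\in[0,1]$ of each literal. Give each clause the value one minus the product of its falsities. There are $O(n^\nu)$ distinct clauses. Multiply their values in a balanced tree, and square the product $\nu+1$ times. Call the result $\Pi\in[0,1]$.

If the signs falsify $\Psi$, some clause has all its falsities at least $1/2$. Hence

$$\Pi\le(1-2^{-\nu})^{2^{\nu+1}}<\tfrac14.$$

If the signs satisfy $\Psi$ and all inputs have modulus at least $\sqrt\mu/2$, then $\Pi\ge1-J^{O(1)}2^{-J}$.

Finally, square $\Pi$ another $\lceil2\log_2J\rceil$ times. The whole circuit has polynomial width and at most $D=O(\log J)$ stages. On inputs from $[-1,1]^n$, all its signals lie in $[-1,1]$.

**The body.** Append this circuit to the stages of Section C.2, using Lemma 11 at the constant amplitude $\alpha=\alpha_J$. Let $v$ be the resulting output signal. Every gate is 14-Lipschitz in the maximum norm on $|u|,|v|\le3$. Put $\rho=14^{-D}\rho_J/16$.

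Let $x\in\Omega$, and obtain $x'$ by a complex change of size at most $\rho$ in one coordinate. By (16) and the Schwarz lemma,

$$\|\widetilde u(x')-\widetilde u(x)\|_\infty\le4\rho/\rho_J=14^{-D}/4.$$

The signals of the exact circuit on $\widetilde u(x')$ thus lie within $1/4$ of those on $\widetilde u(x)$. By induction over the stages, the implemented signals at $x'$ lie within $C\,14^D\alpha^2$ of the exact ones. We require $C\,14^D\alpha_0\le1$. This error is then at most $\alpha$, and all signals stay in the range of Lemma 11.

If $\chi(x)$ falsifies $\Psi$, then $|\Pi|\le1/2$ at $x'$, so

$$|v(x')|\le2^{-J^2}+\alpha\le2\alpha.\tag{18}$$

If $\Psi$ is satisfiable, Section C.2 provides a real point at which $0.9\le v\le1.1$.

**The tail.** Apply $S$ to the neuron $\alpha v$ exactly $m=\log_2(1/(4\alpha))$ times, and output $f=S^m(\alpha v)$. In (14), we then have $Y=|v|/4$.

When $0.9\le v\le1.1$, we get $f\ge(1-2Y^2)Y>1/6$, which is property 3. Under (18), $f$ and every tail preactivation have modulus at most $\frac32Y\le\alpha\le2^{-s(J+1)}$ at $x'$.

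**Regularity.** In stage $j$ of Section C.2, Lemma 11 and (16) place each preactivation within $C\alpha_j$ of a constant on complex discs of radius $\rho_j$. By Cauchy's estimate, its coordinate derivatives of orders $1,\dots,s$ are at most

$$s!\,C\alpha_j\rho_j^{-s}=\alpha_0J^{O(1)}.$$

In the rest of the body, the same argument gives $s!\,C\alpha_J\rho^{-s}=\alpha_0J^{O(1)}$. This bound also holds in the tail wherever $\chi(x)$ falsifies $\Psi$. The width is polynomial in $J$. An inverse polynomial $\alpha_0$ therefore gives properties 1 and 2 in either norm.

**Depth and norms.** Summing the lengths of the stages and the tail gives

$$L=\sum_{j<J}\big(sj+O(\log J)\big)+O\big((D+1)J\big)=\tfrac12sJ^2+O(J\log J).$$

All but $O(J)$ matrices equal twice the identity. The others have norm $J^{O(1)}$ in either norm. Hence $\log_2K=L+O(J\log J)$. Every parameter can be taken rational with $O(J)$ bits, and the construction takes polynomial time. This proves Proposition 10. □

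### C.4 Proofs of Theorems 5 and 6

In both proofs, $f$ comes from Proposition 10, and $\widehat f$ is obtained by setting its output weight to zero. The two networks share their hidden layers, and $g=-f$.

*Proof of Theorem 5.* Take $\nu=1$ and $N=2^{\lfloor n/d\rfloor-1}$. The grid has $(N+1)^d<2^n$ points, so some assignment differs from $\chi(x)$ at every grid point. Let $\Psi$ be the conjunction of the $n$ literals that specify this assignment.

Property 3 gives $\delta\ge1/6$. Property 2 applies at every grid point, so $\|g\|_{\mathcal G}\le2^{-s(J+1)}$.

For $1\le i\le s$, property 1, the chain rule and (9) bound the $i$-th differences of the body by $(sr)^i$. Those of the tail are at most $2^i2^{-s(J+1)}\le2^{-sJ}\le r^i$, since $r\ge2^{-J}$. Therefore $\kappa\le sr=2^{-(1-o(1))J}$. Substituting $J=(1+o(1))\sqrt{2\log_2K/s}$ finishes the proof. □

*Proof of Theorem 6.* Fix $\nu$. Given $\Psi$, build the pair and run the algorithm for its stated time bound.

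If $\Psi$ is unsatisfiable, properties 1 and 2 hold throughout $\Omega$. Then $\Lambda_s\le s$ and $\delta\le1/16$, so the algorithm accepts. If $\Psi$ is satisfiable, then $\delta\ge1/6$, so it does not accept.

Since $d\sqrt{2\log_2K/s}=(1+o(1))n$, the total time is $2^{(1-\gamma+o(1))n}=O(2^{(1-\gamma/2)n})$. This holds for every $\nu$, so SETH fails. A nondeterministic algorithm recognizes the unsatisfiable formulas within the same bound, so in that case NSETH fails. □
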